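# A Direct Separation Proof of Robust Conjugate Duality for Convex Optimization under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Jeyakumar and Lee characterized robust strong duality for a family of proper lower semicontinuous convex perturbation functions whose robust counterpart is feasible. It holds under every linear perturbation of the objective exactly when the projected union of the epigraphs of the conjugates is weak\* closed and convex. We give a short proof of this theorem from the Hahn–Banach separation theorem, valid in real Hausdorff locally convex spaces. The device is to separate a closed convex set from a steep line segment instead of a point, which rules out vertical hyperplanes. It is used once in the primal space and once in the dual space. No marginal function, biconjugation theorem or formula for the conjugate of a supremum is needed.

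**Key words.** Robust convex optimization, conjugate duality, strong duality, closedness condition, separation theorem.

**AMS subject classification.** 90C25, 90C46, 49N15

## 1 Introduction

When the data of a convex program are uncertain, one can minimize against the worst data, or maximize the dual over the best data. Beck and Ben-Tal [1] studied when these two values agree. Li, Jeyakumar and Lee [8] answered the question for general conjugate duality, and this note gives a simpler proof of their main theorem.

Let $X,Y$ be real Hausdorff locally convex spaces and let $\mathcal U$ be a nonempty set. For each $u\in\mathcal U$, let $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Minimizing $\phi_u(\cdot,0)$ against the worst $u$ gives the **robust counterpart**

$$(RP)\qquad \inf_{x\in X}p(x),\qquad\text{where } p(x):=\sup_{u\in\mathcal U}\phi_u(x,0).$$

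It is called feasible if $p(x_0)<+\infty$ for some $x_0\in X$. Choosing the best $u$ in the conjugate dual gives the **optimistic counterpart**

$$(ODP)\qquad \sup_{u\in\mathcal U}\ \sup_{y^*\in Y^*}\{-\phi_u^*(0,y^*)\}.$$

**Robust strong duality** means that the two values are equal and the second is attained. The regularity condition of [8] is that

$$\Omega:=\mathrm{Pr}_{X^*\times\mathbb R}\Big(\bigcup_{u\in\mathcal U}\operatorname{epi}\phi_u^*\Big)\quad\text{is $w^*$-closed and convex.}\tag{1.1}$$

For Banach spaces and feasible $(RP)$, it is shown in [8, Theorems 3.2 and 3.3] that (1.1) implies robust strong duality, and that (1.1) is equivalent to robust strong duality under all linear perturbations of the objective. We prove both statements in the setting above.

The case without uncertainty is treated in [3], and later work on the robust case includes [2, 4, 5]. The shortest argument we know is that of Dinh, Goberna, López and Volle, who compute the biconjugate of the dual value function. We take it from [5, Section 3] and from its Lagrangian version in [6, Lemma 5.2 and Theorem 5.1]; we have not been able to examine the proofs in [2, 4].

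Like that argument, ours has one duality step in $X\times Y$ and one in $X^*$. The simplification is that both steps come from one short lemma, proved by a single separation with no case distinction and applied directly to $\operatorname{epi}\phi_u$ and to $\Omega$. The value function and the biconjugation theorems then drop out.

Section 2 states the standard facts we use and proves the lemma. Section 3 proves the duality theorems and compares the argument with earlier ones.

## 2 Preliminaries

For a real Hausdorff locally convex space $E$, let $E^*$ be its topological dual. For a function $f$ on $E$, put

$$\operatorname{epi}f=\{(w,\rho)\in E\times\mathbb R:f(w)\le\rho\},\qquad f^*(z^*)=\sup_{w\in E}\{\langle z^*,w\rangle-f(w)\}.$$

A function is proper if it is somewhere finite and nowhere $-\infty$. We write max and min for extrema that are attained, possibly with an infinite value. With this notation,

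$$\Omega=\{(x^*,r)\in X^*\times\mathbb R:\ \phi_u^*(x^*,y^*)\le r\text{ for some }u\in\mathcal U,\ y^*\in Y^*\}.$$

With the weak\* topology, $X^*$ is a Hausdorff locally convex space whose continuous linear functionals are the evaluations at points of $X$ [9, Theorem 3.10 and Section 3.14]. The only other result we quote is the separation theorem.

**Lemma 2.1.** *([9, Theorem 3.4(b)]) Let $G$ and $S$ be disjoint nonempty convex subsets of a real Hausdorff locally convex space, with $G$ closed and $S$ compact. Then $\sup_G L<\min_S L$ for some continuous linear functional $L$.*

The statement of the next lemma is classical: it is the geometric form of the Fenchel–Moreau theorem (cf. [7, Chapter I, Proposition 3.1]). What matters here is its proof.

**Lemma 2.2.** *Let $E$ be a real Hausdorff locally convex space, and let $G\subseteq E\times\mathbb R$ be a nonempty closed convex set such that*

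(a) *if $(w,\rho)\in G$ and $\rho'\ge\rho$, then $(w,\rho')\in G$;*

(b) *$G$ contains no vertical line $\{w\}\times\mathbb R$.*

*Then, for each $(z,s)\in(E\times\mathbb R)\setminus G$, there is $z^*\in E^*$ with*

$$\sup_{(w,\rho)\in G}\{\langle z^*,w\rangle-\rho\}<\langle z^*,z\rangle-s.$$

*Proof.* Fix $(w_0,\rho_0)\in G$. For $n\in\mathbb N$, join $(z,s)$ to $(w_0,s-n)$ by the segment

$$c_n(t)=\big(z+t(w_0-z),\ s-nt\big),\qquad 0\le t\le1.$$

The sets $K_n=\{t\in[0,1]:c_n(t)\in G\}$ are compact, and they decrease by (a). None contains $0$, and by (a) and (b) no $t>0$ lies in all of them. Hence $K_n=\emptyset$ for some $n$. In particular $(w_0,s-n)\notin G$, so $s-n<\rho_0$ by (a).

Lemma 2.1 gives a continuous linear functional $L(w,\rho)=\langle z^*,w\rangle-\tau\rho$ with $\sup_GL<L(c_n(t))$ for all $t\in[0,1]$. Taking $t=1$ gives $L(w_0,\rho_0)<L(w_0,s-n)$, so $\tau>0$. Divide $L$ by $\tau$ and take $t=0$. □

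## 3 Robust Conjugate Duality by Separation

Throughout this section, $X$, $Y$, $\mathcal U$ and $\phi_u$ are as in Section 1. Weak duality follows from the definitions.

**Theorem 3.1.** *(robust weak duality) For all $u\in\mathcal U$, $x^*\in X^*$ and $y^*\in Y^*$, we have $p^*(x^*)\le\phi_u^*(x^*,y^*)$. In particular, $\Omega\subseteq\operatorname{epi}p^*$.*

*Proof.* For every $x\in X$,

$$\langle x^*,x\rangle-p(x)\le\langle x^*,x\rangle+\langle y^*,0\rangle-\phi_u(x,0)\le\phi_u^*(x^*,y^*).\qquad\square$$

Two uses of Lemma 2.2 give the reverse inclusion, and with it strong duality.

**Theorem 3.2.** *(robust strong duality) Suppose that $p(x_0)<+\infty$ for some $x_0\in X$, and that $\Omega$ is $w^*$-closed and convex. Then*

$$p^*(x^*)=\min_{u\in\mathcal U,\ y^*\in Y^*}\phi_u^*(x^*,y^*)\qquad\text{for all }x^*\in X^*.\tag{3.2}$$

*In particular, taking $x^*=0$,*

$$\inf_{x\in X}\sup_{u\in\mathcal U}\phi_u(x,0)=\max_{u\in\mathcal U}\max_{y^*\in Y^*}\{-\phi_u^*(0,y^*)\}.$$

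*Proof.* [**Separation in $X\times Y\times\mathbb R$**]. Let $x\in X$ and let $s<p(x)$ be real. Choose $u$ with $s<\phi_u(x,0)$. Lemma 2.2, applied to $\operatorname{epi}\phi_u$ and the point $((x,0),s)$, gives $(w^*,y^*)\in X^*\times Y^*$ with

$$\rho:=\phi_u^*(w^*,y^*)<\langle w^*,x\rangle-s.$$

Since $\phi_u$ is proper, $\rho$ is real, and so $(w^*,\rho)\in\Omega$. Thus $\Omega\ne\emptyset$, and letting $s\uparrow p(x)$ gives

$$p(x)\le\sup_{(w^*,\rho)\in\Omega}\{\langle w^*,x\rangle-\rho\}\qquad\text{for all }x\in X.\tag{3.3}$$

[**Separation in $X^*\times\mathbb R$**]. The set $\Omega$ satisfies (a) by its definition. It satisfies (b) because, by Theorem 3.1, $\rho\ge\langle w^*,x_0\rangle-p(x_0)$ for all $(w^*,\rho)\in\Omega$. If $(x^*,r)\notin\Omega$, then Lemma 2.2 with $E=(X^*,w^*)$ and (3.3) give $x\in X$ such that

$$p(x)\le\sup_{(w^*,\rho)\in\Omega}\{\langle w^*,x\rangle-\rho\}<\langle x^*,x\rangle-r.$$

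Hence $r<p^*(x^*)$. This proves $\operatorname{epi}p^*\subseteq\Omega$.

Finally, $p^*(x^*)>-\infty$ because $p(x_0)<+\infty$. If $p^*(x^*)$ is finite, then $(x^*,p^*(x^*))\in\Omega$, so some pair $(u,y^*)$ satisfies $\phi_u^*(x^*,y^*)\le p^*(x^*)$. If $p^*(x^*)=+\infty$, every pair does. Together with Theorem 3.1, this gives (3.2). □

The converse needs no separation, and we obtain the characterization of [8].

**Theorem 3.3.** *Let $X,Y$ be real Hausdorff locally convex spaces and let $\mathcal U$ be a nonempty set. Let $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$, $u\in\mathcal U$, be proper, lower semicontinuous and convex, with $\inf_{x\in X}\sup_{u\in\mathcal U}\phi_u(x,0)<+\infty$. Then* (1) *and* (2) *below are equivalent.*

(1) *The set $\mathrm{Pr}_{X^*\times\mathbb R}\big(\bigcup_{u\in\mathcal U}\operatorname{epi}\phi_u^*\big)$ is $w^*$-closed and convex.*

(2) *For every $x^*\in X^*$,*

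$$\inf_{x\in X}\sup_{u\in\mathcal U}\{\phi_u(x,0)+\langle x^*,x\rangle\}=\max_{u\in\mathcal U}\max_{y^*\in Y^*}\{-\phi_u^*(-x^*,y^*)\}.$$

*Proof.* The left side in (2) equals $-p^*(-x^*)$, so (2) is a restatement of (3.2).

[(1) ⇒ (2)] This is Theorem 3.2.

[(2) ⇒ (1)] By (3.2), $p^*(x^*)\le r$ holds exactly when $(x^*,r)\in\Omega$. Therefore

$$\Omega=\operatorname{epi}p^*=\bigcap_{x:\ p(x)<+\infty}\{(x^*,r):\langle x^*,x\rangle-r\le p(x)\}.$$

This is an intersection of $w^*$-closed half-spaces, so it is $w^*$-closed and convex. □

### Direct separation vs biconjugation

The proof in [8] works with the marginal function of $(\sup_u\phi_u)^*$. It quotes a formula for the epigraph of the conjugate of a supremum and a lemma on projections of epigraphs. It then applies biconjugation on both $X\times Y$ and $X^*$, after checking properness in each case.

The shorter route of [5, 6] introduces $q=\inf_{u,y^*}\phi_u^*(\cdot,y^*)$ and combines three facts:

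1. The set $\Omega$ lies between the strict epigraph and the epigraph of $q$.
2. By the Fenchel–Moreau theorem, $q^*=\sup_u\phi_u^{**}(\cdot,0)=p$.
3. If $q^*\not\equiv+\infty$, then $\operatorname{epi}q^{**}$ is the $w^*$-closed convex hull of $\operatorname{epi}q$.

Facts 2 and 3 carry the difficulty. Their usual proofs separate a point from an epigraph and then treat a vertical hyperplane as a second case, tilting it with an affine minorant that has to be obtained separately [7, Chapter I, Section 3]. In Lemma 2.2 the segment ends directly below a point of $G$, so neither the second case nor the auxiliary minorant arises.

Simons [10, Theorem 10.1] avoids vertical hyperplanes by a different method, based on the Hahn–Banach–Lagrange theorem. We know no source for the segment argument, but it is elementary and may be folklore.

If facts 2 and 3 are taken for granted, the route of [5, 6] is about as short as the proof of Theorem 3.2. The saving is in the complete argument, counted from the separation theorem. We count this way because biconjugation in both spaces is already contained in the theorem being proved, as the next example shows.

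**Example 3.1.** (i) Let $f$ be proper, lower semicontinuous and convex on $Y$, let $f(y_0)<+\infty$, and let $c\ge f^{**}(y_0)$ be real. Take $X=\{0\}$, $\mathcal U=\{1,2\}$, $\phi_1(0,y)=f(y_0+y)$ and $\phi_2\equiv c$. Since

$$\phi_1^*(0,y^*)=f^*(y^*)-\langle y^*,y_0\rangle\ge-c,$$

we have $\Omega=\{0\}\times[-c,+\infty)$. Theorem 3.2 gives $\max\{f(y_0),c\}=c$. As $c$ was arbitrary and $f^{**}\le f$, it follows that $f^{**}=f$ on the domain of $f$.

(ii) Let $h$ be proper, $w^*$-lower semicontinuous and convex on $X^*$, with a $w^*$-continuous affine minorant. Take $Y=\{0\}$, $\mathcal U=\operatorname{epi}h$ and $\phi_{(w^*,\rho)}(x,0)=\langle w^*,x\rangle-\rho$. Then $\Omega=\operatorname{epi}h$, and $p$ is the conjugate of $h$ on $X$. The minorant makes $(RP)$ feasible, and (3.2) says that $h$ equals its biconjugate $p^*$.
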